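# A Short Proof of Approximate Separability for Dynamic Probabilistic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hespanha and Kızılocak showed that the joint distribution of $n$ mobile objects in a region with $N$ cells can be updated, approximately, by updating a single function of $N$ values. We give a short proof of their prediction theorem, on which this result rests.

The hypotheses are theirs: the current map is separable, and the objects jump independently to adjacent cells at bounded rates, conditioned on keeping a minimum distance. We show that one prediction step of length $dt$ produces an error $O(dt^h)$ at a configuration that is $h$ moves away from violating the minimum distance. This contains both of their estimates, and it lets the triangle inequality replace their case analysis.

We also prove the accompanying results on sensor fusion, making explicit two conditions that they need. An example shows that the one-step estimate does not imply a vanishing error over a fixed time interval.

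## 1 Introduction

This paper concerns the estimation of the positions of many moving objects from noisy measurements. The conditional distribution of these positions is called a *probabilistic map*. For $n$ objects in $N$ cells it has $N^n$ entries, usually far too many to store.

A map is *separable* if, on the configurations that respect a minimum distance between objects, it is proportional to $f(r_1)\cdots f(r_n)$ for one function $f$. Such a map is described by $N$ numbers. Hespanha and Kızılocak [1] showed that, under suitable assumptions, separability is preserved exactly by measurements and approximately by motion. The statement about motion is their prediction theorem [1, Theorem 3]: after a step of length $dt$, the error is $O(dt)$ at configurations that are one move from violating the minimum distance, and $O(dt^2)$ elsewhere.

Our contribution is a simpler proof of this theorem under the same hypotheses. The original proof splits the error into two sums and estimates them over three classes of configurations. In the last class it splits one of the sums again and re-estimates a normalizing constant. We instead introduce the number $h(r)$ of moves needed to violate the minimum distance from a configuration $r$. The constraint changes the weight of $r$ by $O(dt^{h(r)})$, and each move from $r$ to $r'$ costs another factor $dt$. By the triangle inequality, every contribution to the error at $r'$ is $O(dt^{h(r')})$. The argument also gives an explicit constant.

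To cover the whole recursion, we prove the two fusion results of [1] as well. Our Theorems 1–3 correspond to the theorems with the same numbers there. Two other statements in [1] need correction. Its likelihood factorization requires two conditions that its proof uses tacitly (Section 3). Its informal claim that subdividing a fixed time interval makes the error arbitrarily small is false in general (Section 5). Neither point affects the prediction theorem.

The representation by a single function originates in [2], for static objects. The models and update formulas below come from [1], which contains the only earlier proof of the prediction theorem known to us. From that proof we keep the comparison with independent motion and the counting of one factor $dt$ per move. That short-time transition probabilities scale as time raised to the graph distance is a familiar principle; see Keller et al. [3] and Steinerberger [4] for heat kernels on graphs. Likelihoods that factor because objects do not overlap also appear in Vo et al. [5]. Our proofs do not rely on any result from these papers.

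## 2 Probabilistic maps

Let $\mathcal R$ be a set of $N$ cells, with a metric $d$ and a symmetric adjacency relation, and fix $d_{\min}>0$. A configuration $r=(r_1,\dots,r_n)\in\mathcal R^n$ is *admissible* if $d(r_i,r_j)\ge d_{\min}$ for all $i\ne j$, and *forbidden* otherwise. We set $\delta(r)=1$ in the first case and $\delta(r)=0$ in the second.

The positions $\mathbf r(t)$ of the objects form a Markov process on the admissible configurations, with transition probabilities

$$\Phi(r',r):=\Pr\big(\mathbf r(t+dt)=r'\mid \mathbf r(t)=r\big).$$

The dependence on $t$ and $dt$ is left implicit. Given the present configuration, the future motion and any present measurement are each independent of the earlier measurements. For a list $Y_k=(y_1,\dots,y_k)$ of measurements of positive probability, taken at times $t_1\le\dots\le t_k\le t$, the probabilistic map is

$$m(r;t\mid Y_k):=\Pr\big(\mathbf r(t)=r\mid Y_k\big).$$

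A map $m$ is *separable* if

$$m(r)=c\,\delta(r)\prod_{i=1}^n f(r_i),\qquad r\in\mathcal R^n, \tag{1}$$

for a constant $c>0$ and some $f:\mathcal R\to[0,\infty)$, called the *aggregate measurement function*.

## 3 Sensor likelihood functions

This section is needed only for fusion. A measurement $y=(t,a,s)$ consists of a time, a sensor position $a$, and a reading $s$. The reading is a cell, or $\varnothing$ if nothing was detected.

The sensor has range $\rho$ and maximum localization error $e_{\rm loc}$. With an object in range, it reports nothing with probability $p_1$ and a distractor with probability $p_2$. With no object in range, it reports a distractor with probability $p_3$. For a fixed $y$, let

$$V:=\{x\in\mathcal R: d(x,a)\le\rho\},\qquad W:=\{x\in V: d(x,s)\le e_{\rm loc}\},$$

with $W$ empty if $s=\varnothing$. The likelihood used in [1] for indistinguishable objects, which we take as the sensor model, can be written as

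$$\ell_n(y,r)=\sum_{i=1}^n\gamma(r_i)+\begin{cases}\beta_{\rm in}&\text{if some } r_i\in V,\\ \beta_{\rm out}&\text{otherwise.}\end{cases} \tag{2}$$

Here $\gamma$ vanishes outside $W$. On $W$ it equals $(1-p_1-p_2)/B(x)$, where $B(x)$ is the number of cells within $e_{\rm loc}$ of $x$. The pair $(\beta_{\rm in},\beta_{\rm out})$ equals $(p_1,1-p_3)$ if $s=\varnothing$, equals $(p_2/|V|,p_3/|V|)$ if $s\in V$, and equals $(0,0)$ otherwise.

**Assumption 1.** One of the following holds.

- (a) No closed ball of radius $\rho$ contains two objects of an admissible configuration.
- (b) No closed ball of radius $e_{\rm loc}$ contains two such objects, and $V=\mathcal R$.
- (c) No closed ball of radius $e_{\rm loc}$ contains two such objects, $p_2=p_3$, and $s\ne\varnothing$.

We set $b:=\beta_{\rm out}$ under (a) and $b:=\beta_{\rm in}$ under (b) or (c).

**Theorem 1.** *Under Assumption 1, every admissible $r$ satisfies*

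$$\prod_{i=1}^n\ell_1(y,r_i)=b^{\,n-1}\,\ell_n(y,r). \tag{3}$$

*In particular, if $b>0$, then $\ell_n(y,r)$ is a constant multiple of $\prod_i\ell_1(y,r_i)$ on the admissible configurations.*

The conditions on balls hold when $d_{\min}>2\rho$ or $d_{\min}>2e_{\rm loc}$, respectively. In [1] equality is also allowed, but the proof there uses the conditions in the form above, and equality can break the conclusion. For example, take the cells $0,\dots,4$ on a line, $a=\rho=1$, $d_{\min}=2$, and $s=\varnothing$. The configurations $(0,2)$ and $(2,4)$ both have likelihood $p_1$, while their products are $p_1^2$ and $p_1(1-p_3)$.

The proof in [1] also divides by $b^{n-1}$. The condition $b>0$ cannot be dropped: if $b=0$ and $n\ge2$, the product in (3) vanishes at every admissible configuration.

*Proof of Theorem 1.* Let $S:=V$ under (a) and $S:=W$ under (b) or (c), so that $S$ contains at most one object. Under (b) or (c), the last term of (2) always equals $\beta_{\rm in}$. Hence, for any number of objects, (2) equals $b$ if no object lies in $S$, and equals $\gamma(x)+\beta_{\rm in}$ if one lies at $x\in S$. Both sides of (3) therefore equal $b^n$ in the first situation and $b^{n-1}(\gamma(x)+\beta_{\rm in})$ in the second. ∎

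## 4 Recursive probabilistic map building

A map is computed by alternating two operators. Fusion incorporates a new measurement, and prediction advances the map in time.

### 4.1 Fusion operator

By Bayes' rule,

$$m(r;t_k\mid Y_k)\ \propto\ \ell_n(y_k,r)\,m(r;t_k\mid Y_{k-1}). \tag{4}$$

Suppose that the old map has the form (1) and that the likelihood factors as in Theorem 1. The right-hand side of (4) is then proportional to $\delta(r)\prod_i\ell_1(y_k,r_i)f(r_i)$. This proves the next result, by the same argument as in [1].

**Theorem 2.** *The fusion operator is given by (4). Suppose that the old map is separable with aggregate measurement function $f$, and that $\ell_n(y_k,r)\propto\prod_i\ell_1(y_k,r_i)$ for admissible $r$. Then the new map is separable with aggregate measurement function $x\mapsto\ell_1(y_k,x)f(x)$.*

### 4.2 Prediction operator

Write $m$ and $m'$ for the maps at times $t$ and $t+dt$, given the same measurements up to time $t$. Conditioning on $\mathbf r(t)$ gives

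$$m'(r')=\sum_{r\text{ admissible}}\Phi(r',r)\,m(r). \tag{5}$$

Let $\varphi(x',x)$ be the probability that a lone object goes from $x$ to $x'$ during this interval. In a *free step*, all objects follow $\varphi$ independently. The transition probabilities of a free step, and its probability of ending in a forbidden configuration, are

$$P(r',r):=\prod_{i=1}^n\varphi(r_i',r_i),\qquad q(r):=\sum_{\bar r\text{ forbidden}}P(\bar r,r).$$

**Assumption 2.** A lone object either stays in its cell or goes to an adjacent one. The latter has probability at most $\lambda\,dt$, for a constant $\lambda$. The $n$ objects make a free step conditioned on an admissible outcome, that is,

$$\Phi(r',r)=\frac{\delta(r')\,P(r',r)}{1-q(r)},\qquad r\text{ admissible}. \tag{6}$$

This is Assumption 4 of [1], where $o(\cdot)$ is written for our $O(\cdot)$.

A *move* takes one object to an adjacent cell, with no regard to admissibility. Let $D(r',r)$ be the least number of moves between $r$ and $r'$, and let

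$$h(r):=\min\{D(r,\bar r):\bar r\text{ forbidden}\}.$$

Either quantity may be infinite, and we use the conventions $\alpha^0=1$ and $\alpha^\infty=0$ for $0\le\alpha<1$. The exceptional set of [1] is $\mathcal A_{\rm bad}=\{r:h(r)=1\}$.

**Theorem 3.** *The prediction operator is given by (5). Suppose that $m$ has the separable form (1) and that Assumption 2 holds. Let*

$$f'(x'):=\sum_{x\in\mathcal R}\varphi(x',x)f(x),\qquad M:=c\Big(\sum_{x\in\mathcal R}f(x)\Big)^n .$$

*Then, whenever $\alpha:=n\lambda\,dt\le 1/2$, every $r'\in\mathcal R^n$ satisfies*

$$m'(r')=c\,\delta(r')\prod_{i=1}^n f'(r_i')+\varepsilon(r'),\qquad |\varepsilon(r')|\le 2M\,\delta(r')\,\alpha^{h(r')}. \tag{7}$$

*In particular, as $dt\to0$, the error $\varepsilon(r')$ is $O(dt)$ for $r'\in\mathcal A_{\rm bad}$ and $O(dt^2)$ for all other $r'$.*

The last sentence is the conclusion of [1, Theorem 3]. It follows from (7) because $M$ does not depend on $dt$, and outside $\mathcal A_{\rm bad}$ either $\delta(r')=0$ or $h(r')\ge2$. As in the proof in [1], the constant $c$ in (7) is that of the map at time $t$.

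*Proof of Theorem 3.* A free step can end at distance $j$ or more from its starting point only if at least $j$ objects move. This has probability at most $\binom nj(\lambda\,dt)^j\le\alpha^j$. Hence

$$P(r',r)\le\alpha^{D(r',r)},\qquad q(r)\le\alpha^{h(r)}. \tag{8}$$

Let $w(r):=1/(1-q(r))$ for admissible $r$, and $w(r):=0$ for forbidden $r$. Then

$$|w(r)-1|\le2\alpha^{h(r)},\qquad r\in\mathcal R^n, \tag{9}$$

because the left-hand side is $1$ when $h(r)=0$, and is otherwise $q(r)/(1-q(r))$ with $q(r)\le\alpha^{h(r)}\le1/2$.

Put $F(r):=c\prod_i f(r_i)$, so that $\sum_{r\in\mathcal R^n}F(r)=M$. By (5) and (6), $m'(r')=\delta(r')\sum_rP(r',r)w(r)F(r)$. Replacing $w$ by $1$ in this expression gives exactly $c\,\delta(r')\prod_i f'(r_i')$. Therefore

$$|\varepsilon(r')|\le\delta(r')\sum_rP(r',r)\,|w(r)-1|\,F(r)\le2\delta(r')\sum_r\alpha^{D(r',r)+h(r)}F(r)\le2M\,\delta(r')\,\alpha^{h(r')},$$

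by (8), (9), and the triangle inequality $h(r')\le D(r',r)+h(r)$. ∎

## 5 Repeated prediction

The discussion after [1, Theorem 3] argues that dividing a fixed time interval into $K$ steps leaves a total error $O(1/K)$ outside $\mathcal A_{\rm bad}$. However, errors created in $\mathcal A_{\rm bad}$ can be carried out of it by later steps. The following example shows that the claim fails. It also shows that the order $dt^2$ in Theorem 3 is attained.

Take the cells $1,\dots,6$ on a line, with consecutive cells adjacent, $n=2$, and $d_{\min}=1$. A lone object in cell $2$ jumps to each of the cells $1$ and $3$ with probability $dt\le1/4$. Objects in other cells do not move. Start from the separable map with $f\equiv1$ and $c=1/30$, and let $m_K$ be the result of $K$ exact prediction steps (5)–(6).

**Lemma 1.** *In this example, the error after one step is $\varepsilon(1,3)=c\,dt^2(1+dt)/(1-dt)$. Moreover, if $dt=(\ln2)/K$, no sequence of separable maps $\hat m_K$ satisfies $m_K-\hat m_K\to0$ at every configuration outside $\mathcal A_{\rm bad}$.*

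*Proof of Lemma 1.* The configurations $(1,3)$, $(4,6)$, $(1,4)$, and $(3,6)$ are admissible, lie outside $\mathcal A_{\rm bad}$, and never lose probability. The configuration $(4,6)$ never gains any.

The configurations $(1,4)$ and $(3,6)$ are fed only by $(2,4)$ and $(2,6)$, respectively. After $K$ steps each of these sources retains a fraction $u:=(1-2dt)^K$ of its probability, and half of the rest has gone to the configuration in question.

The configuration $(1,3)$ is fed only by $(1,2)$ and $(2,3)$. Each of these has one forbidden jump, so it retains a fraction $v:=\big((1-2dt)/(1-dt)\big)^K$ and sends all of the rest to $(1,3)$. Thus

$$m_K(4,6)=c,\qquad m_K(1,4)=m_K(3,6)=\frac{c(3-u)}2,\qquad m_K(1,3)=c(3-2v).$$

For $K=1$, subtracting $c\,f'(1)f'(3)=c(1+dt)^2$ from the last expression gives the first assertion.

For $dt=(\ln2)/K$ we have $u\to1/4$ and $v\to1/2$, so

$$m_K(1,3)\,m_K(4,6)-m_K(1,4)\,m_K(3,6)\ \to\ c^2\Big(2-\frac{121}{64}\Big)\ne0.$$

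By (1), the same expression vanishes for every separable map. This proves the second assertion. ∎

## 6 Conclusions

Under the motion model of [1], the error of one prediction step from a separable map is controlled by the distance to the forbidden configurations. Stated in these terms, the prediction theorem follows from a union bound and the triangle inequality, with an explicit constant.

The estimate concerns a single step. By Lemma 1, a guarantee that the error vanishes over a fixed time interval would require further assumptions.

## References

[1] J. P. Hespanha and H. H. Kızılocak. Efficient computation of dynamic probabilistic maps. In *Proc. Mediterranean Conference on Control and Automation*, 2002.

[2] J. P. Hespanha, H. H. Kızılocak, and Y. S. Ateşkan. Probabilistic map building for aircraft-tracking radars. In *Proc. American Control Conference*, 2001.

[3] M. Keller, D. Lenz, F. Münch, M. Schmidt, and A. Telcs. Note on short time behavior of semigroups associated to self-adjoint operators. *Bull. London Math. Soc.*, 48:935–944, 2016.

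[4] S. Steinerberger. Varadhan asymptotics for the heat kernel on finite graphs. arXiv:1801.02183, 2018.

[5] B.-N. Vo, B.-T. Vo, N.-T. Pham, and D. Suter. Joint detection and estimation of multiple objects from image observations. *IEEE Trans. Signal Processing*, 58(10):5129–5141, 2010.
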